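# A Short Proof of the Efficiency Ordering of Single- and Multi-step Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear dynamical system can be forecast by iterating a single-step model, by iterating a single-step model trained with a multi-step loss, or by regressing directly on the whole horizon. Somalwar, Lee, Pappas and Matni showed that, when the state is observed, the asymptotic prediction errors of these methods are nondecreasing in that order. We give a short proof. To first order, the error of the direct predictor is an average of uncorrelated random matrices. Projecting each matrix onto a fixed subspace gives the error of the second method, and then conditioning on a single transition gives the error of the first. Neither operation increases the mean square. The proof needs no covariance formulas or information bounds, allows singular process noise, and includes the convergence of expectations that the statement requires.

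## Introduction

A forecaster who needs $H$ future observations has to decide whether the model should be recursive, and whether the training loss should look one step or $H$ steps ahead. Somalwar, Lee, Pappas and Matni [1] compare the three resulting methods for linear systems with Gaussian noise. Their main comparison, [1, Proposition II.4], concerns a fully observed state. It says that the single-step predictor is asymptotically at least as accurate as the *intermediate* predictor, a recursive model trained with a multi-step loss. The intermediate predictor is in turn at least as accurate as the direct multi-step predictor.

The two inequalities are proved separately in [1]. The first uses the asymptotic covariance of least squares, a sandwich covariance for the intermediate predictor, and the Cramér–Rao inequality. The second describes the recursive models by nonlinear constraints, eliminates Lagrange multipliers, and expands the resulting covariance. We show that both follow from one observation: the three estimation errors are successive orthogonal projections of the same random matrix.

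### A. Related Work

*a) Multi-step Identification:* The closest work is [1] and its predecessor [2]. The latter compares the single-step and direct predictors by computing both errors and expressing the difference through Gram matrices. For scalar autoregressions, iterated and direct prediction were compared by Bhansali [3] and Ing [4]. The efficiency of fitting a fixed model with a multi-step criterion was studied by Kabaila [5] and by Stoica and Nehorai [6].

*b) Asymptotics of Least Squares:* Several devices used below are known. Regrouping a multi-step regression score by the date of the noise appears in the local projection literature, for example in Dufour and Wang [7]. That constrained least squares is asymptotically a projection is classical [8] and underlies the second inequality in [1]. We derive it directly from the parametrization. The conditioning step is a Rao–Blackwell argument [9], and the orthogonality it yields is of the kind described by Hausman [10]. Negative moments of sample covariance matrices are treated in [11], [12]. We prove the bound we need by a short determinant argument, using conditional anti-concentration over blocks of time as in [13].

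### B. Contributions

The ordering is due to [1], and our contribution is the proof. In particular:

- We identify the first-order error of the single-step predictor as a conditional expectation of that of either competitor. This identity, (9) below, replaces the covariance computations and the Cramér–Rao step, and expresses both efficiency gaps as mean squares.
- We prove that the limits of the scaled expected errors exist under the hypotheses of [1]. These hypotheses allow a singular noise covariance, for which the usual Fisher information is undefined.
- We recover the error formulas of [1] afterwards. For completeness, we also derive the reverse ordering under misspecification from the same moment lemma.

The closed-loop control results of [1] are not considered here.

**Notation:** $X_{a:b}$ stacks $X_a,\dots,X_b$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For random matrices, $X_N=O_L(a_N)$ means
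$$\limsup_{N\to\infty}\ a_N^{-p}\,\mathbf E\|X_N\|_F^p<\infty\qquad\text{for every }p\ge1 .$$
By the Minkowski and Cauchy–Schwarz inequalities, $O_L$ obeys the usual rules for sums and products. In particular, Taylor expansions of polynomials hold with $O_L$ remainders.

## I. Problem Formulation

The system is
$$x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t+D_vv_t,\qquad x_0=0, \tag{1}$$
where $A$ has spectral radius less than one and all the $u_t,w_t,v_t$ are independent standard Gaussian vectors. The input dimension $d_u$ may be zero. There are two settings:

- *Well-specified:* $C=I$, $D_v=0$, and $(A,[B\ \ B_w])$ is controllable.
- *Misspecified:* $C$ is arbitrary and $D_vD_v^\top\succ0$.

We write $\bar{\mathbf E}$ for expectation under the stationary version of (1), indexed by $t\in\mathbb Z$. Fix a horizon $H\ge1$ and define the regressors
$$\phi_t=\begin{bmatrix}y_t\\u_t\end{bmatrix},\qquad z_t=\begin{bmatrix}y_t\\u_{t:t+H-1}\end{bmatrix}.$$
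In both settings the stationary covariance $\Sigma_y$ of $y_t$ is positive definite. Hence so are the stationary covariances $\Sigma_\phi$ and $\Sigma_z$, which have the form $\operatorname{diag}(\Sigma_y,I)$. From the data $\{(y_t,u_t)\}_{t=1}^N$, form
$$\hat\Sigma_\phi=\frac1N\sum_{t=1}^{N-1}\phi_t\phi_t^\top,\qquad \hat\Sigma_z=\frac1N\sum_{t=1}^{N-H}z_tz_t^\top .$$
Lemma A.1, proved in Appendix A, shows that sample second moments, and the inverses of these two matrices, differ from their stationary values by $O_L(N^{-1/2})$. Throughout, $N$ is large enough that the inverses exist almost surely.

A predictor is a matrix $G$, with population and empirical losses
$$L(G)=\bar{\mathbf E}\|y_{t+1:t+H}-Gz_t\|^2,\qquad L_N(G)=\frac1N\sum_{t=1}^{N-H}\|y_{t+1:t+H}-Gz_t\|^2 .$$
We equip predictors with the inner product and norm
$$\langle G,G'\rangle=\operatorname{tr}(G\Sigma_zG'^\top),\qquad |G|=\|G\Sigma_z^{1/2}\|_F .$$
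Their empirical versions $\langle\cdot,\cdot\rangle_N$ and $|\cdot|_N$ use $\hat\Sigma_z$ in place of $\Sigma_z$.

### A. Single-step Predictors

The rollout $g(\theta)$ of a single-step model $\theta$ is the matrix defined by $g(\theta)z_t=\hat y_{t+1:t+H}$, where
$$\hat y_t=y_t,\qquad \hat y_{t+k+1}=\theta\begin{bmatrix}\hat y_{t+k}\\u_{t+k}\end{bmatrix},\quad 0\le k<H. \tag{2}$$
The map $g$ is polynomial, and the top left block of $g(\theta)$ is $\theta$. Its image $S$ is therefore closed. The single-step predictor is $\hat G_N^{SS}=g(\hat\theta_N)$, where $\hat\theta_N$ minimizes $\sum_{t=1}^{N-1}\|y_{t+1}-\theta\phi_t\|^2$.

### B. Multi-step Predictors

The direct predictor $\hat G_N^{MS}$ minimizes $L_N$ over all matrices. Completing the square gives
$$L_N(G)=L_N(\hat G_N^{MS})+|G-\hat G_N^{MS}|_N^2 . \tag{3}$$

### C. Intermediate Formulations

The intermediate predictor $\hat G_N^I$ is any measurable choice of minimizer of $L_N$ over $S$. By (3), it is a point of $S$ nearest to $\hat G_N^{MS}$ in the norm $|\cdot|_N$. The triangle inequality then gives
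$$|\hat G_N^I-G_0|_N\le 2\,|\hat G_N^{MS}-G_0|_N\qquad\text{for every }G_0\in S. \tag{4}$$

## II. Well-Specified Setting

Here $y_t=x_t$. Put $\theta^\star=[A\ \ B]$ and $G^\star=g(\theta^\star)$. For $0\le k<H$, let $\Gamma_k$ be the block column consisting of $k$ zero blocks followed by $I,A,\dots,A^{H-1-k}$. Sums over $k$ always run from $0$ to $H-1$. Iterating (1),
$$x_{t+1:t+H}=G^\star z_t+\sum_k\Gamma_kB_ww_{t+k}. \tag{5}$$
The noise in (5) is independent of $z_t$, so $L(G)=L(G^\star)+|G-G^\star|^2$. For $\bullet\in\{SS,I,MS\}$ we therefore study
$$\Delta^\bullet=\hat G_N^\bullet-G^\star,\qquad R^\bullet=\lim_{N\to\infty}N\,\mathbf E\big\|\Delta^\bullet\,\Sigma_z^{1/2}\big\|_F^2 .$$

Let $D=g'(\theta^\star)$ be the derivative of the rollout map. Let $P$ be the orthogonal projection onto the range of $D$, with respect to $\langle\cdot,\cdot\rangle$.

To compute $D$, run (2) from time $0$ with $\theta=\theta^\star$. This is the system with its noise removed, so the vector multiplied by $\theta^\star$ at step $k$ is
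$$\bar{\mathbf E}[\phi_k\mid z_0]=F_kz_0,\qquad F_k=\bar{\mathbf E}[\phi_kz_0^\top]\,\Sigma_z^{-1}.$$
The derivative of the rollout in a direction $h$ thus satisfies $\dot y_0=0$ and $\dot y_{k+1}=A\dot y_k+hF_kz_0$. Solving this recursion gives
$$Dh=\sum_k\Gamma_k\,h\,F_k . \tag{6}$$

We now linearize the three errors, using the random matrices
$$\Psi_s=\sum_k\Gamma_kB_ww_s\,z_{s-k}^\top\Sigma_z^{-1},\qquad \psi_s=D\big(B_ww_s\phi_s^\top\Sigma_\phi^{-1}\big).$$

**Proposition II.1.** *The multi-step error satisfies $\Delta^{MS}=O_L(N^{-1/2})$ and*
$$\Delta^{MS}=\frac1N\sum_{s=H}^N\Psi_s+O_L(N^{-1}).$$

*Proof.* Substituting (5) into the least squares solution gives
$$\Delta^{MS}=\Big(\frac1N\sum_{t=1}^{N-H}\sum_k\Gamma_kB_ww_{t+k}z_t^\top\Big)\hat\Sigma_z^{-1}.$$
By Lemma A.1, the expression in parentheses is $O_L(N^{-1/2})$, and replacing $\hat\Sigma_z^{-1}$ by $\Sigma_z^{-1}$ costs $O_L(N^{-1})$. Now group the terms by $s=t+k$. The result differs from $N^{-1}\sum_{s=H}^N\Psi_s$ by a bounded number of terms, each $O_L(N^{-1})$. ∎

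**Proposition II.2.** *The single-step error satisfies*
$$\Delta^{SS}=\frac1N\sum_{s=H}^N\psi_s+O_L(N^{-1}).$$

*Proof.* Proposition II.1 with horizon one gives $\hat\theta_N-\theta^\star=O_L(N^{-1/2})$ and
$$\hat\theta_N-\theta^\star=\frac1N\sum_{s=1}^NB_ww_s\phi_s^\top\Sigma_\phi^{-1}+O_L(N^{-1}).$$
Since $g$ is polynomial, $\Delta^{SS}=D(\hat\theta_N-\theta^\star)+O_L(N^{-1})$. The terms with $s<H$ can be absorbed in the remainder. ∎

The intermediate error is obtained from the multi-step error, so it needs no separate variance calculation.

**Proposition II.3.** *The intermediate error satisfies*
$$\Delta^I=P\Delta^{MS}+O_L(N^{-1}).$$

*Proof.* By (4) with $G_0=G^\star$, Proposition II.1 and Lemma A.1,
$$\|\Delta^I\|_F\le2\,\|\hat\Sigma_z^{-1}\|^{1/2}\,|\Delta^{MS}|_N=O_L(N^{-1/2}).$$
Write $\hat G_N^I=g(\theta^\star+\delta)$. Then $\delta$ is a block of $\Delta^I$, so $\delta=O_L(N^{-1/2})$. Since $g$ is polynomial,
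$$\Delta^I=D\delta+O_L(N^{-1}),\qquad g'(\theta^\star+\delta)=D+O_L(N^{-1/2}). \tag{7}$$
By (3), the first-order condition for minimizing $L_N\circ g$ is
$$\big\langle\Delta^{MS}-\Delta^I,\ g'(\theta^\star+\delta)h\big\rangle_N=0\qquad\text{for every }h .$$
The first argument is $O_L(N^{-1/2})$. For fixed $h$, replacing $g'(\theta^\star+\delta)$ by $D$ and $\hat\Sigma_z$ by $\Sigma_z$ therefore gives
$$\langle\Delta^{MS}-\Delta^I,\ Dh\rangle=O_L(N^{-1}).$$
Letting $Dh$ run through an orthonormal basis of the range of $D$, we obtain $P\Delta^{MS}=P\Delta^I+O_L(N^{-1})$. Finally, $P\Delta^I=\Delta^I+O_L(N^{-1})$ by (7). ∎

### A. Comparison of Predictor Error

The following is [1, Proposition II.4], together with the existence of the limits and the values of the gaps.

**Proposition II.4.** *The three limits exist, are finite, and satisfy*
$$R^{SS}\le R^I\le R^{MS}.$$
*More precisely,*
$$R^I-R^{SS}=\bar{\mathbf E}|P\Psi_0-\psi_0|^2,\qquad R^{MS}-R^I=\bar{\mathbf E}|\Psi_0-P\Psi_0|^2 .$$

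*Proof.* Let $\xi_s$ be one of $\psi_s$, $P\Psi_s$, $\Psi_s$. It is linear in $w_s$, with coefficients determined by the inputs and $w_{0:s-1}$. Hence $\mathbf E\langle\xi_r,\xi_s\rangle=0$ for $r<s$, and
$$N\,\mathbf E\Big|\frac1N\sum_{s=H}^N\xi_s\Big|^2=\frac1N\sum_{s=H}^N\mathbf E|\xi_s|^2\ \longrightarrow\ \bar{\mathbf E}|\xi_0|^2 .$$
The convergence holds because the covariances of the Gaussian variables entering $\xi_s$ tend to their stationary values. The remainders in Propositions II.1–II.3, multiplied by $\sqrt N$, vanish in mean square. Thus
$$R^{SS}=\bar{\mathbf E}|\psi_0|^2,\qquad R^I=\bar{\mathbf E}|P\Psi_0|^2,\qquad R^{MS}=\bar{\mathbf E}|\Psi_0|^2 . \tag{8}$$

The noise $w_0$ is independent of $(\phi_0,z_{-k})$. Gaussian regression and stationarity therefore give
$$\bar{\mathbf E}[z_{-k}^\top\mid\phi_0,w_0]=\phi_0^\top\Sigma_\phi^{-1}\,\bar{\mathbf E}[\phi_0z_{-k}^\top]=\phi_0^\top\Sigma_\phi^{-1}F_k\Sigma_z .$$
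Inserting this in the definition of $\Psi_0$ and using (6),
$$\bar{\mathbf E}[\Psi_0\mid\phi_0,w_0]=\sum_k\Gamma_k\big(B_ww_0\phi_0^\top\Sigma_\phi^{-1}\big)F_k=\psi_0 . \tag{9}$$
Since $P$ is a deterministic linear map that fixes $\psi_0$, also $\bar{\mathbf E}[P\Psi_0\mid\phi_0,w_0]=\psi_0$. We have obtained
$$\Psi_0\ \xrightarrow{\quad P\quad}\ P\Psi_0\ \xrightarrow{\ \ \bar{\mathbf E}[\,\cdot\,\mid\,\phi_0,w_0]\ \ }\ \psi_0 .$$
Both arrows are orthogonal projections for the inner product $\bar{\mathbf E}\langle\cdot,\cdot\rangle$. The claim follows from (8) and Pythagoras' theorem. ∎

Each projection corresponds to one modeling decision. Requiring a recursive model removes the part of the error normal to $S$. Training on single transitions then removes the part that the current transition does not determine. The explicit values of the limits were not needed, and Appendix B reads them off from (8).

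**Example II.1.** Take $x_{t+1}=ax_t+w_t$ and $H=2$. Put $r=x_{-1}-ax_0$, which in the stationary regime is standard Gaussian and independent of $(x_0,w_0)$. Then
$$\Psi_0=(1-a^2)\,w_0\left(x_0\begin{bmatrix}1\\2a\end{bmatrix}+r\begin{bmatrix}0\\1\end{bmatrix}\right).$$
The map $P$ projects onto the line through $(1,2a)^\top$, and conditioning deletes the term in $r$. Hence
$$R^{SS}=1+4a^2,\qquad R^I=R^{SS}+\frac{4a^2}{1+4a^2}(1-a^2),\qquad R^{MS}=R^{SS}+(1-a^2).$$

## III. Misspecified Setting

Under partial observation the predictors can converge to different losses, and the ordering reverses. The argument by nested feasible sets is that of [1, Section III]. Lemma A.1 supplies the convergence of expectations, and (4) makes the norm constraint imposed there on $\hat G_N^I$ unnecessary.

**Proposition III.1.** *Let $\theta_\infty=\bar{\mathbf E}[y_1\phi_0^\top]\Sigma_\phi^{-1}$. The expected losses $\mathbf EL(\hat G_N^{MS})$, $\mathbf EL(\hat G_N^I)$ and $\mathbf EL(\hat G_N^{SS})$ converge, respectively, to the three terms of*
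$$\min_GL(G)\ \le\ \min_{G\in S}L(G)\ \le\ L(g(\theta_\infty)).$$

*Proof.* The minima exist because $S$ is closed and $\Sigma_z\succ0$. The inequalities hold because $g(\theta_\infty)\in S$.

Lemma A.1 gives $\hat\theta_N=\theta_\infty+O_L(N^{-1/2})$. Since $L\circ g$ is polynomial, this proves the single-step limit.

The lemma also gives $\hat G_N^{MS}=O_L(1)$, and then (4) with $G_0=g(0)=0$ gives $\hat G_N^I=O_L(1)$. Let $\hat G$ be either of these predictors, and let $G_\circ$ minimize $L$ over the same feasible set. The difference $L-L_N$ is a quadratic polynomial with coefficients $O_L(N^{-1/2})$. As $L_N(\hat G)\le L_N(G_\circ)$,
$$0\le L(\hat G)-L(G_\circ)\le(L-L_N)(\hat G)-(L-L_N)(G_\circ)=O_L(N^{-1/2}).$$
Taking expectations finishes the proof. ∎

The last display also applies if, as in [1], the intermediate predictor is restricted to a ball containing $G_\circ$.

## IV. Conclusion

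For a fully observed linear system, the first-order errors of the direct, intermediate and single-step predictors are related by a projection onto a tangent space followed by a conditional expectation. The efficiency ordering of [1] is Pythagoras' theorem applied to these two maps. A single lemma on sample covariances turns the first-order statement into one about expected prediction error.

## References

[1] A. Somalwar, B. D. Lee, G. J. Pappas, and N. Matni, "Statistical efficiency of single- and multi-step models for forecasting and control," arXiv:2603.23465, 2026.

[2] A. Somalwar, B. D. Lee, G. J. Pappas, and N. Matni, "Learning with imperfect models: When multi-step prediction mitigates compounding error," arXiv:2504.01766, 2025.

[3] R. J. Bhansali, "Direct autoregressive predictors for multistep prediction: Order selection and performance relative to the plug in predictors," *Statistica Sinica*, vol. 7, pp. 425–449, 1997.

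[4] C.-K. Ing, "Multistep prediction in autoregressive processes," *Econometric Theory*, vol. 19, 2003.

[5] P. V. Kabaila, "Estimation based on one step ahead prediction versus estimation based on multi-step ahead prediction," *Stochastics*, vol. 6, 1981.

[6] P. Stoica and A. Nehorai, "On multistep prediction error methods for time series models," *Journal of Forecasting*, vol. 8, 1989.

[7] J.-M. Dufour and E. Wang, "Simple robust two-stage estimation and inference for generalized impulse responses and multi-horizon causality," arXiv:2409.10820, 2024.

[8] B. E. Hansen, *Econometrics*. Princeton University Press, 2022.

[9] D. Blackwell, "Conditional expectation and unbiased sequential estimation," *Annals of Mathematical Statistics*, vol. 18, 1947.

[10] J. A. Hausman, "Specification tests in econometrics," *Econometrica*, vol. 46, 1978.

[11] D. F. Findley and C.-Z. Wei, "AIC, overfitting principles, and the boundedness of moments of inverse matrices for vector autoregressions and other models," *Journal of Multivariate Analysis*, vol. 83, 2002.

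[12] N. H. Chan and C.-K. Ing, "Uniform moment bounds of Fisher's information with applications to time series," *Annals of Statistics*, vol. 39, pp. 1526–1550, 2011.

[13] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," in *Conference on Learning Theory*, 2018.

[14] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

## Appendix A. Moments of Sample Covariances

We use one standard fact [14, Theorem 5.10]. For each $p\ge1$ there is a constant $c_p$ such that every polynomial $Q$ of degree at most two in any finite number of jointly Gaussian variables satisfies
$$\mathbf E|Q|^p\le c_p\,(\mathbf EQ^2)^{p/2}. \tag{10}$$

**Lemma A.1.** *The following hold in both settings.*

*(a) Let $a_t,b_t$ be fixed scalar linear functions of $(y,u,w)_{t:t+H}$. Then, for every fixed integer $\ell\ge0$,*
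$$\frac1N\sum_{t=1}^{N-\ell}a_tb_t=\bar{\mathbf E}[a_0b_0]+O_L(N^{-1/2}).$$

*(b) For large $N$, the matrices $\hat\Sigma_z$ and $\hat\Sigma_\phi$ are almost surely invertible, and*
$$\hat\Sigma_z^{-1}=\Sigma_z^{-1}+O_L(N^{-1/2}),\qquad \hat\Sigma_\phi^{-1}=\Sigma_\phi^{-1}+O_L(N^{-1/2}).$$

*Proof.* (a) The powers of $A$ decay geometrically. So there are $c>0$ and $\lambda\in(0,1)$ such that $|\mathbf E[a_tb_t]-\bar{\mathbf E}[a_0b_0]|\le c\lambda^t$, and all covariances between $(a_t,b_t)$ and $(a_s,b_s)$ are at most $c\lambda^{|t-s|}$ in absolute value. By Isserlis' formula,
$$\operatorname{cov}(a_tb_t,a_sb_s)=\mathbf E[a_ta_s]\,\mathbf E[b_tb_s]+\mathbf E[a_tb_s]\,\mathbf E[b_ta_s].$$
Summing, the error in (a) has mean $O(1/N)$ and variance $O(1/N)$. Now apply (10).

(b) Let $\mathcal F_t$ be generated by $w_{0:t-1}$, $v_{0:t}$ and $u_{0:t+H-1}$, so that $z_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the vector $z_{t+m}$ is Gaussian. Its conditional covariance does not depend on $t$ and, by stability, tends to $\Sigma_z\succ0$ as $m\to\infty$. Fix $m$ and $\sigma>0$ such that this covariance is at least $\sigma^2I$. For any $\mathcal F_t$-measurable unit vector $e$, the conditional density of $e^\top z_{t+m}$ is then at most $1/\sigma$, so
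$$\mathbf E\big[\,|e^\top z_{t+m}|^{-1/2}\ \big|\ \mathcal F_t\big]\le1+\frac1\sigma\int_{-1}^1|x|^{-1/2}\,dx=:\kappa . \tag{11}$$

Let $d=\dim z_t$ and $n=\lfloor(N-H)/(md)\rfloor$. Arrange $z_m,z_{2m},\dots,z_{ndm}$, in order, as the columns of $d\times d$ matrices $Z_1,\dots,Z_n$. For each column $z_{jm}$, choose an $\mathcal F_{(j-1)m}$-measurable unit vector $e_j$ orthogonal to the earlier columns of the same matrix. By Gram–Schmidt,
$$\prod_{i=1}^n|\det Z_i|\ge\prod_{j=1}^{nd}|e_j^\top z_{jm}| .$$
Applying (11) successively for $j=nd,\dots,1$ gives $\mathbf E\prod_i|\det Z_i|^{-1/2}\le\kappa^{nd}$.

Since $\log\det$ is monotone and concave,
$$\det\Big(\frac Nn\hat\Sigma_z\Big)\ge\det\Big(\frac1n\sum_{i=1}^nZ_iZ_i^\top\Big)\ge\prod_{i=1}^n|\det Z_i|^{2/n}.$$
Once $n\ge4p$, Jensen's inequality therefore yields
$$\mathbf E\big[(\det\hat\Sigma_z)^{-p}\big]\le\Big(\frac Nn\Big)^{dp}\Big(\mathbf E\prod_i|\det Z_i|^{-1/2}\Big)^{4p/n}\le\Big(\frac{\kappa^4N}{n}\Big)^{dp}.$$
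As $N/n\to md$, this shows $1/\det\hat\Sigma_z=O_L(1)$. The adjugate of $\hat\Sigma_z$ is $O_L(1)$ by (a), so $\hat\Sigma_z^{-1}=O_L(1)$.

The matrix $\hat\Sigma_\phi$ dominates a principal submatrix of $\hat\Sigma_z$, so $\|\hat\Sigma_\phi^{-1}\|\le\|\hat\Sigma_z^{-1}\|$. For either matrix, the claim now follows from (a) and the identity $\hat\Sigma^{-1}-\Sigma^{-1}=\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\Sigma^{-1}$. ∎

## Appendix B. Section II Additional Results

This appendix shows that (8) gives the formulas of [1, Propositions II.1–II.3]. It is not used in the proof of the ordering. Indices $i,j$ run from $0$ to $H-1$, one less than in [1], and $\delta_{ij}$ is the Kronecker delta.

Put $\Gamma_w=[\Gamma_0B_w\ \cdots\ \Gamma_{H-1}B_w]$. Both $\Psi_0$ and $\psi_0$ have the form $\xi=\sum_k\Gamma_kB_ww_0q_k^\top$, with $(q_k)$ independent of $w_0$. Expanding the square,
$$\bar{\mathbf E}|\xi|^2=\operatorname{tr}\big(\Gamma_w(M\otimes I)\Gamma_w^\top\big),\qquad M_{ij}=\bar{\mathbf E}[q_i^\top\Sigma_zq_j].$$

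*a) Multi-step predictor.* Here $q_k=\Sigma_z^{-1}z_{-k}$. We have $z_{t+1}=\mathcal Az_t+\zeta_t$, where $\zeta_t$ is linear in $(w_t,u_{t+H})$ and $\mathcal A$ is block triangular. Its diagonal blocks are $A$ and a nilpotent shift of size $Hd_u$. For $i\le j$, $\bar{\mathbf E}[z_{-i}z_{-j}^\top]=\mathcal A^{j-i}\Sigma_z$. Hence
$$M_{ij}=\operatorname{tr}\big(\mathcal A^{|i-j|}\big)=\operatorname{tr}\big(A^{|i-j|}\big)+Hd_u\,\delta_{ij}.$$

*b) Single-step predictor.* Here $q_k=F_k^\top\Sigma_\phi^{-1}\phi_0$, so $M_{ij}=\operatorname{tr}(\Sigma_\phi^{-1}F_i\Sigma_zF_j^\top)$. The vector $F_iz_0$ stacks $\hat x_i=\bar{\mathbf E}[x_i\mid z_0]$ and $u_i$. The covariance of $\hat x_i$ is $\Sigma_x-W_i$, where $\Sigma_x=\Sigma_y$ and
$$W_i=\sum_{\ell=0}^{i-1}A^\ell B_wB_w^\top(A^\ell)^\top .$$
For $i\le j$, the difference $\hat x_j-A^{j-i}\hat x_i$ is linear in $u_{i:j-1}$ and so is independent of $\hat x_i$. Since $\Sigma_\phi=\operatorname{diag}(\Sigma_x,I)$,
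$$M_{ij}=\operatorname{tr}\Big(\big(I-\Sigma_x^{-1}W_{\min\{i,j\}}\big)\big(A^{|i-j|}\big)^\top\Big)+d_u\,\delta_{ij}.$$

*c) Intermediate predictor.* Identify $\theta$ with its vectorization, and let $D^*$ be the adjoint of $D$ with respect to $\langle\cdot,\cdot\rangle$. Define $m_t(\theta)=\|x_{t+1:t+H}-g(\theta)z_t\|^2$ and
$$J=\bar{\mathbf E}\,\nabla^2m_0(\theta^\star),\qquad \Sigma=\sum_{\tau\in\mathbb Z}\bar{\mathbf E}\big[\nabla m_0(\theta^\star)\nabla m_\tau(\theta^\star)^\top\big].$$
The noise in (5) is centered and independent of $z_t$, so $J=2D^*D$. Moreover,
$$\nabla m_t(\theta^\star)=-2\sum_kD^*\big(\Gamma_kB_ww_{t+k}z_t^\top\Sigma_z^{-1}\big).$$
Only pairs of terms with the same noise index contribute to $\Sigma$, so stationarity gives $\Sigma=4\,\bar{\mathbf E}[(D^*\Psi_0)(D^*\Psi_0)^\top]$. The top left block of $Dh$ is $h$, so $D$ is injective and $P=D(D^*D)^{-1}D^*$. Therefore
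$$R^I=\tfrac12\operatorname{tr}(J^{-1}\Sigma)=\operatorname{tr}\big(J^{-1}\Sigma J^{-1}D^*D\big).$$
This is the formula of [1, Proposition II.3], where $D^*D$ is written out from (6) with Kronecker products.
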